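# OPTIMAL AGGREGATION OF CORRELATED DETECTORS WITH LOGARITHMICALLY MANY LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An auditor of LLM-generated references can certify its error rates with any suspicion score, but it defers least when the score is the posterior given all detectors. We determine, up to lower-order factors, how many labels it takes to reach this deferral rate. The $M$ detectors may be correlated through $K$ unobserved types of reference, and we assume no identifiability, separation, or minimum accuracy. From labels alone, excess deferral $\varepsilon$ requires order $KM/\varepsilon^2$ labels. With polynomially many unlabeled references, order $K^{1+\zeta}\log(M/\varepsilon)/\varepsilon^2$ labels suffice for every fixed $\zeta>0$. Order $K\log M/\varepsilon^2$ labels are necessary even when the unlabeled distribution is known. Optimal aggregation therefore costs about as many labels as selecting one detector per type. The upper bound rests on a structure theorem: all mixtures of $K$ product distributions with nearly the same low-order marginals are covered, component by component, by $(M/\varepsilon)^{O(K^{1+\zeta})}$ candidates.

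## 1 INTRODUCTION

Large language models (LLMs) fabricate references, and the rules, database tools, and LLM judges that detect fabrications often disagree. Anonymous (2026) aggregate such detectors into a score and calibrate two thresholds on it, so that each reference is accepted, flagged, or deferred to a human. Calibration controls both error rates for any score. The posterior given all detectors minimizes deferral, and a fitted score pays an additional *aggregation regret*, which that work leaves unbounded for specific learners.

This regret is paid for in labels, and a label takes the same human check that the auditor is meant to save. Unlabeled detector outputs take none. They are hard to use, however, because agreement among correlated detectors may reflect a shared mistake, and because a detector that sees what the others miss can look like noise. In the experiments of Anonymous (2026), an unsupervised label model does not reliably beat the best single detector, while removing one tool raises the deferral rate of supervised stacking on one benchmark from 5.6% to 37.3%.

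We model correlation by an unobserved type, which may encode the kind of fabrication, the field, or the difficulty of a reference. Detectors are independent given the type and otherwise unrestricted. Many such models can produce the same unlabeled data while prescribing different aggregators. This leads to two questions:

Q1. Without identifiability, how much do unlabeled outputs reveal about the detectors?

Q2. How many labels are then needed to reach the optimal deferral rate, and does combining detectors cost more labels than selecting one?

Table 1 summarizes the answers. Our contributions are the following.

- **Structure from unlabeled outputs** (Section 3). The marginals of order $2d$ confine every compatible model to an explicit list whose log-size is of order $K^{1+2/d}\log(KM/\varepsilon)$. The earlier assumption-free list known to us has $K^3$ in place of $K^{1+2/d}$ (Feldman et al., 2008).
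- **Efficiency from few labels** (Section 4). Choosing from this list and calibrating gives an auditor that is valid under every distribution and nearly optimal under the model.
- **Lower bounds** (Section 4). The logarithm in $M$, the nearly linear dependence on $K$, and the factor $\varepsilon^{-2}$ are necessary together. Marginals of high order are also necessary: with pairwise statistics alone, the label cost is nearly quadratic in $K$ at best.

Table 1: Labels for excess deferral $\varepsilon$ with binary detectors, up to constants. The tolerances, the prevalence, and $d$ are fixed, and $L=\log(KM/\varepsilon)$. The first upper bound is parameter counting. The other entries are Theorems 3 and 4, which state the ranges of validity.

| Unlabeled information | Sufficient | Necessary |
|---|---|---|
| None | $KML/\varepsilon^2$ | $KM/\varepsilon^2$ |
| Marginals of order $2d$ | $K^{1+2/d}L/\varepsilon^2$ | $K(K/\log K)^{1/(2d-1)}/\varepsilon^2$ |
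| Full law of the outputs | $K^{1+o(1)}L/\varepsilon^2$ | $K\log M/\varepsilon^2$ |

## 2 PROBLEM SETUP

A reference has a label $Y\in\{0,1\}$, where $1$ means hallucinated, and detector outputs $X=(X_1,\dots,X_M)\in[q]^M$ with $q\ge2$. Let $P$ be the law of $(X,Y)$, and let $\pi_y=P(Y=y)>0$.

A three-way rule $h=(\psi_0,\psi_1)$ accepts with probability $\psi_0(X)$, flags with probability $\psi_1(X)$, and defers otherwise. Its error rates and deferral rate are

$$\mathrm{FPR}(h)=\mathbb E[\psi_1\mid Y=0],\qquad \mathrm{FNR}(h)=\mathbb E[\psi_0\mid Y=1],\qquad U(h)=1-\mathbb E[\psi_0+\psi_1].$$

For tolerances $\alpha_{\rm FP},\alpha_{\rm FN}\in(0,1)$, let $U^\star$ be the smallest deferral rate among *all* rules with $\mathrm{FPR}\le\alpha_{\rm FP}$ and $\mathrm{FNR}\le\alpha_{\rm FN}$.

A *$K$-type model* is a law of $(Z,X,Y)$, with $Z\in[K]$, of the form

$$P(Z=v,X=x,Y=y)=w_{v,y}\prod_{j=1}^M Q_{v,j}(x_j). \tag{1}$$

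We call $Q_v=\bigotimes_jQ_{v,j}$ a component and $w_v=w_{v,0}+w_{v,1}$ its weight. The type $Z$ is never observed. Components may coincide, probabilities may vanish, and detectors may be useless or misleading on any type.

The model of Dawid & Skene (1979) has $Z=Y$. In the discrete synthetic population of Anonymous (2026), $Z$ consists of the label and a latent difficulty. Every law of $(X,Y)$ has the form (1) for some $K$, so $K$ measures the complexity of the dependence.

The auditor knows an upper bound $K$ on the number of types. It receives $m$ unlabeled and $n$ labeled references, all drawn independently from $P$. We write TV for total variation distance. A *table of order $2d$* assigns a number to every pair $(S,x_S)$ with $S\subseteq[M]$, $|S|\le2d$, and $x_S\in[q]^S$. It is *$\gamma$-accurate* for a model if every entry is within $\gamma$ of $P(X_S=x_S)$. Throughout, $C_d=(10d)^{d+3}$.

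**Algorithm 1** Aggregation from a list of candidate models

**Require:** unlabeled and labeled references, $K$, order $d$, accuracy $\kappa$, tolerances, and error level $\delta$

1. Compute the empirical table of order $2d$ from the unlabeled references.
2. Build the list $\mathcal L$ of Theorem 1 at accuracy $\kappa$.
3. On half of the labeled references, select $\hat P\in\mathcal L$ by the minimum distance estimate (Section A.3).
4. Take the score $\hat\eta(x)=\hat P(Y=1\mid X=x)$, with value $1/2$ where $\hat P(X=x)=0$.
5. On the other half, calibrate two thresholds on $\hat\eta$ by Algorithm 1 of Anonymous (2026), with randomized tie-breaking (recalled in Section A.3).
6. **Return** the resulting three-way rule.

## 3 STRUCTURE: WHAT DO UNLABELED OUTPUTS DETERMINE?

Unlabeled outputs need not determine the components. If the detectors are independent fair bits, then $Z=X_j$ is a valid type for every $j$, and these $M$ models have the same law of $X$. Theorem 1 bounds the total extent of such ambiguity, and Section A.2 contains the proof.

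**Theorem 1** (A short list for all compatible models)**.** *Let $d\ge1$, $\kappa\in(0,1)$, and $N=\lceil10qKM/\kappa\rceil$. From any table of order $2d$ one can construct a list $\mathcal L$ of $K$-type models with*

$$\log|\mathcal L|\le C_d\,q\,K^{1+2/d}\log N \tag{2}$$

*and the following property. Every $K$-type model for which the table is $N^{-C_d}$-accurate is within total variation $\kappa$ of a member of $\mathcal L$, as a law of $(Z,X,Y)$.*

*The construction takes time $N^{O(C_dqK^{1+2/d})}$, when exact linear algebra and linear programming are counted as polynomial-time operations.*

A model has about $qKM$ parameters, yet the table leaves only about $qK^{1+2/d}$ short numbers to be specified. The proof combines three ideas.

1. **Disjoint blocks share a budget.** On any block of detectors, the low-degree features of the components lie near an observable subspace, enlarged by some private directions that the remaining detectors cannot see. Private directions of disjoint blocks give nearly orthogonal functions of $Z$. There are therefore at most $K$ of them in total, for every partition into blocks.
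2. **A subspace contains few product laws.** A product law whose degree-$d$ features lie near a known subspace of dimension $2K$ is specified by about $qK^{1/d}$ numbers.
3. **Fine blocks describe coarse blocks.** We use a sequence of partitions, each about $K^{1/d}$ times finer than the last. Finer partitions have more blocks but proportionally fewer private directions per block. Once the subspaces of a fine partition are known, the components that span the private directions of the next coarser one have short descriptions. Each level needs only about $K^{1+1/d}$ such descriptions.

The list also has a consequence for density estimation.

**Corollary 2** (Learning product mixtures)**.** *Let $\varepsilon\in(0,1/2)$. In the same model of computation, any mixture of $K$ product distributions on $\{0,1\}^M$ can be learned to total variation $\varepsilon$, with probability at least $0.9$, in time $(M/\varepsilon)^{K^{1+o(1)}}$. The output is such a mixture.*

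Here $o(1)$ refers to $K\to\infty$. The best exponent known to us without separation assumptions is $O(K^2)$ (Chen & Moitra, 2019).

## 4 EFFICIENCY: HOW MANY LABELS DOES AGGREGATION NEED?

Once the list is fixed, labels are needed only to choose a member and to calibrate it. Theorem 3 gives the resulting guarantee, and Section A.3 contains the proof.

**Theorem 3** (Optimal deferral from few labels)**.** *There is an absolute constant $C$ such that the following holds. Let $d\ge1$, $\varepsilon,\delta\in(0,1/2)$, and $0<\nu\le\min(\pi_0\alpha_{\rm FP},\pi_1\alpha_{\rm FN})$. Run Algorithm 1 with $\kappa=\nu\varepsilon/64$, let $N$ be as in Theorem 1, and let $h$ be the returned rule.*

*(a) (validity) For every law $P$, with probability at least $1-\delta$, both $\mathrm{FPR}(h)\le\alpha_{\rm FP}$ and $\mathrm{FNR}(h)\le\alpha_{\rm FN}$.*

*(b) (efficiency) If $P$ follows a $K$-type model and*

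$$m\ge N^{3C_d}\log(1/\delta),\qquad n\ge C\,\frac{C_d\,qK^{1+2/d}\log N+\log(1/\delta)}{\nu^2\varepsilon^2}, \tag{3}$$

*then $U(h)\le U^\star+\varepsilon$ with probability at least $1-\delta$.*

For fixed $d$, the unlabeled sample size is polynomial. Taking $d$ of order $\sqrt{\log K/\log\log K}$ gives $C_dK^{2/d}=K^{o(1)}$. For fixed $q$, $\nu$, and $\delta$, this choice uses $K^{1+o(1)}\log(M/\varepsilon)/\varepsilon^2$ labels and $(M/\varepsilon)^{K^{o(1)}}$ unlabeled references.

We next show that no procedure does much better, whether or not it fits a score or splits its data. Call an auditor *$\varepsilon$-optimal* if, under every $K$-type model with $\pi_1=1/2$, it returns with probability at least $1/2$ a rule that meets both tolerances and has $U\le U^\star+\varepsilon$. Theorem 3 with $\delta=1/4$ provides one. Section A.4 contains the proof of the converse.

**Theorem 4** (Labels that are necessary)**.** *Let $q=2$ and fix $\alpha_{\rm FP},\alpha_{\rm FN}\in(0,1/4]$. There are positive constants $c,\varepsilon_0,M_0$, depending only on the tolerances, such that the following holds for $K\ge2$, $M\ge\max(M_0,3\log_2K)$, $\varepsilon\le\varepsilon_0$, and every $\varepsilon$-optimal auditor.*

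*(a) Even if the auditor is given the exact law of $X$, it needs $n\ge cK\log M/\varepsilon^2$.*

*(b) If it is given $m$ unlabeled references, it needs $n\varepsilon^2+m\varepsilon^4\ge cKM$.*

*(c) If its only unlabeled information is the exact table of order $2d$, and $M\ge K\ge K_0$, it needs*

$$n\ge c'K(K/\log K)^{1/(2d-1)}/\varepsilon^2.$$

*Here $c'>0$ and $K_0$ depend on $d$ and the tolerances.*

In the instances for part (a), there are $\lfloor K/2\rfloor$ observable groups of references, each with one useful detector, and the auditor only has to find these detectors. Theorem 3 shows that the general aggregation problem is barely harder than this selection problem. Part (b) shows that the saving comes from the unlabeled outputs. Part (c) shows that $1+\Theta(1/d)$ is the right exponent of $K$ for tables of order $2d$.

## 5 RELATED WORK

**Deferral under class-specific error constraints.** Lei (2014) and Sadinle et al. (2019) characterize the optimal rule. Our calibration step is that of Anonymous (2026), which builds on Li et al. (2022). Kalan et al. (2026) obtain the supervised minimax excess deferral over a VC class, up to logarithms. The optimal rules of model (1) include weighted votes, so a label bound through VC dimension grows at least linearly in $M$.

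**Aggregation of correlated judges.** Label models are usually fitted under conditional independence (Dawid & Skene, 1979; Zhang et al., 2016) or under a specified dependence structure (Jaffe et al., 2016; Balasubramanian et al., 2026). Kohli (2026) documents strongly correlated errors among LLM judges, and Zhu et al. (2026) study the choice of a panel and an aggregator under a label budget. Classical semi-supervised gains for mixtures rely on identifiability (Castelli & Cover, 1995; Dan et al., 2018).

**Mixtures of product distributions** are identifiable under rank or separation conditions (Kruskal, 1977; Allman et al., 2009; Bhaskara et al., 2014; Gordon et al., 2024). The work closest to Theorem 1 is that of Feldman et al. (2008). Without such conditions, they use pairwise correlations to list $(M/\varepsilon)^{O(K^3)}$ candidates, one of which has accurate parameters. Followed by hypothesis selection, their list already gives a label bound logarithmic in $M$, with cubic dependence on $K$. Our contribution is the nearly linear dependence and its optimality.

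**Sources of the proof techniques.** Lemma 5 is the maximal-volume principle (Goreinov & Tyrtyshnikov, 2001). Lemma 6 is a multilinear version of the small-cover theorem of Diakonikolas & Kane (2020), and it follows their induction on the degree. Their application to Gaussian mixtures finds the required subspace from averages of squared polynomials. Those averages are unobservable here, since they would need two independent outputs of the same detector. The block inequality (5) and the multilevel description overcome this obstacle. Inequality (5) is related in spirit to factor analysis (Anderson & Rubin, 1956) and to the exact rank inequalities of Lovitz & Petrov (2023).

## 6 DISCUSSION AND LIMITATIONS

Unlabeled outputs can leave a detector pool unidentified and still remove almost all of the label cost of aggregating it. The cost that remains is nearly that of selecting one detector for each type.

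The results have several limitations. First, they concern rates. The constants and the degree of the polynomial in (3) are large, and the running time is exponential in $K$, so Algorithm 1 is not a practical method for a pool of eleven detectors. Second, the bounds differ by a factor $K^{o(1)}$ and by $\log(1/\varepsilon)$, and we have not determined the smallest sufficient unlabeled sample. Third, efficiency requires model (1) and a bound on $K$, although validity requires neither. Continuous latent variables and substantial misspecification remain open.

## A PROOFS

In Sections A.1 and A.2, $N$ is as in Theorem 1 and $s=\lfloor(2K)^{1/d}\rfloor+1$. Thus

$$2\le s\le3K,\qquad s^d>2K,\qquad s^2\le16K^{2/d}.$$

We identify a product law $Q$ on a block $A\subseteq[M]$ with the vector $(Q_j(a))_{j\in A,a\in[q]}$. Two product laws are *$\rho$-close* if these vectors differ by at most $\rho$ in every entry. In this sense, the laws of one detector have a $\rho$-net of size at most $(N/\rho)^q$ for $\rho\le1$.

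Define the feature vector

$$\phi^i_A(Q)=\Big(\prod_{j\in S}Q_j(x_j)\Big)_{S\subseteq A,\ |S|\le i,\ x_S\in[q]^S}.$$

It has at most $N^i$ entries, all in $[0,1]$, and the entry for $S=\emptyset$ is $1$. The features of $\rho$-close laws differ by at most $i\rho$ in every entry. Unmarked norms and distances are Euclidean, and unmarked matrix norms are operator norms.

### A.1 PRODUCT LAWS NEAR A SUBSPACE

**Lemma 5** (Maximal volume)**.** *Let $\mathcal C\subset\mathbb R^p$ be compact and $\xi>0$. There are $r\ge0$, a $p\times r$ matrix $F$ with columns in $\mathcal C$, and a set $I$ of $r$ rows such that $B=F_I$ is invertible and, for all $z\in\mathcal C$:*

*(i) the entries of $B^{-1}$ are at most $1/\xi$ in absolute value;*

*(ii) the entries of $FB^{-1}$ and $B^{-1}z_I$ are at most $1$ in absolute value;*

*(iii) $\|z-FB^{-1}z_I\|_\infty\le\xi$.*

*Proof.* Choose $(r,F,I)$ to maximize $|\det F_I|/\xi^r$, with the empty determinant equal to $1$. The maximum is at least $1$, so $B$ is invertible. Deleting a row and a column cannot increase the objective, which gives (i) by the cofactor formula. Neither can replacing a row or a column, which gives (ii) by Cramer's rule. Appending the column $z$ and a row $k\notin I$ multiplies the absolute determinant by $|z_k-F_kB^{-1}z_I|$. This gives (iii), since the residual vanishes on $I$. □

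**Lemma 6** (Cover)**.** *Let $0<\rho\le1/N$, $i\ge0$, and $A\subseteq[M]$. Let $W$ be a subspace of the ambient space of $\phi_A^i$ with $\dim W<s^i$. From $W$ one can construct a list of at most $\rho^{-12i^2qs}$ product laws on $A$ such that every product law $Q$ with*

$$\operatorname{dist}(\phi_A^i(Q),W)\le\rho^{7i+1}$$

*is $\rho$-close to a member of the list.*

*Proof.* We use induction on $i$. For $i=0$ we have $W=\{0\}$ and $\phi_A^0=1$, so the empty list works. Let $i\ge1$, and let $Q$ satisfy the distance bound.

*Step 1: fixing a few detectors.* Let $T$ be a set of $s$ pairs $(j,a)\in A\times[q]$. Let $J$ be the set of detectors that appear in $T$, and put $A'=A\setminus J$. The vector $Q_T\otimes\phi_{A'}^{i-1}(Q)$ is a subvector of $\phi_A^i(Q)$. It therefore lies within $\rho^{7i+1}$ of the corresponding coordinate projection $W_T$ of $W$, and $\dim W_T<s^i$.

Fix a $\rho^{8i+1}$-net of the product laws on $J$, of size at most $\rho^{-10iqs}$. For a net point $g$, define

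$$L_gy=\Pi_{W_T^\perp}(g_T\otimes y),$$

where $\Pi$ denotes orthogonal projection. Let $W_g$ be spanned by the eigenvectors of $L_g^\top L_g$ with eigenvalue at most $\rho^{12}$. Then $\|L_gy\|\le\rho^6\|y\|$ on $W_g$, and $\operatorname{dist}(y,W_g)\le\rho^{-6}\|L_gy\|$ for all $y$. Call $g$ *rich* if $\dim W_g\ge s^{i-1}$.

Let $g$ be a net point nearest to the restriction of $Q$ to $J$. Then

$$\|L_g\phi_{A'}^{i-1}(Q)\|\le\rho^{7i+1}+N^i\rho^{8i+1}\le2\rho^{7i+1},$$

and hence $\operatorname{dist}(\phi_{A'}^{i-1}(Q),W_g)\le2\rho^{7i-5}\le\rho^{7(i-1)+1}$.

For every $T$ and every net point $g$ that is not rich, apply the induction hypothesis to $(A',W_g)$ and extend each member of the resulting list by $g$ on $J$. These laws cover $Q$ unless its nearest net point is rich for every $T$.

*Step 2: rich points satisfy a linear relation.* Fix $T$, and apply Lemma 5 with $\xi=\rho^4$ to $\{g_T:g\text{ rich}\}\subset\mathbb R^s$. Suppose that $r=s$, with columns $g^1_T,\dots,g^s_T$. Since $\sum_k\dim W_{g^k}\ge s^i>\dim W_T$, there are $y_k\in W_{g^k}$ with $\sum_k\|y_k\|^2=1$ such that $z=\sum_kg^k_T\otimes y_k$ is orthogonal to $W_T$. Thus

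$$\|z\|=\Big\|\sum_kL_{g^k}y_k\Big\|\le\sqrt s\,\rho^6.$$

On the other hand, (i) gives $\|z\|\ge1/\|B^{-1}\|\ge\rho^4/s$. These bounds are incompatible because $s<1/\rho$.

So $r<s$. Choose $e_T\in\mathbb R^T$ orthogonal to the columns of $F$, with $\|e_T\|_\infty=1$. By (iii), $|\langle e_T,g_T\rangle|\le s\rho^4$ for every rich $g$. Every $Q$ left uncovered in Step 1 therefore lies in the polytope

$$\mathcal C=\{\text{product laws }Q\text{ on }A:\ |\langle e_T,Q_T\rangle|\le2s\rho^4\text{ for all }T\}.$$

If $q|A|<s$, there is no set $T$, and $\mathcal C$ consists of all product laws.

*Step 3: covering the polytope.* Apply Lemma 5 to $\mathcal C$ with $\xi=\rho^2$. Suppose that $r\ge s$. Choose $T\subseteq I$ of size $s$ and extend $e_T$ by zeros to $e\in\mathbb R^I$. Then $\|B^\top e\|_\infty\le2s\rho^4$, so (i) gives

$$1=\|e\|_\infty\le2rs\rho^2\le6qKM\rho^2<1.$$

Hence $r<s$. By (ii) and (iii), two points of $\mathcal C$ that differ by at most $\rho^2$ on $I$ differ by at most $(r+2)\rho^2\le\rho$ everywhere.

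For every set $I$ of fewer than $s$ entries, divide $[0,1]^I$ into cells of side at most $\rho^2$. For each cell, use linear programming to find a point of $\mathcal C$ whose entries on $I$ lie in that cell, if one exists. These points cover $\mathcal C$, and there are at most $\rho^{-4s}$ of them.

Step 1 involves at most $\rho^{-11iqs}$ pairs $(T,g)$. The total size is therefore at most

$$\rho^{-11iqs}\rho^{-12(i-1)^2qs}+\rho^{-4s}\le\rho^{-12i^2qs}.\qquad\square$$

### A.2 PROOF OF THEOREM 1 AND COROLLARY 2

Write $\phi_A=\phi_A^d$, and set

$$\rho_\ell=N^{-(10d)^\ell}\quad(0\le\ell\le d+1),\qquad \xi=\rho_{d+1},\qquad\gamma=N^{-C_d}\le\xi^3.$$

Fix a model for which the table is $\gamma$-accurate, and let $V=\{v:w_v\ge1/N\}$. We describe a decoder that recovers this model approximately from the table and a short advice string. The list consists of the outputs of the decoder on all advice strings. On invalid advice it returns a fixed model.

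*Step 1: observable and private directions.* For $A\subseteq[M]$, let

$$\Gamma_A=\sum_{v=1}^Kw_v\,\phi_A(Q_v)\phi_{A^c}(Q_v)^\top.$$

This matrix has rank at most $K$. By conditional independence, its entries are marginal probabilities of at most $2d$ detectors. The table thus gives a matrix $\hat\Gamma_A$ with $\|\hat\Gamma_A-\Gamma_A\|\le N^d\gamma$.

Let $O_A$ be spanned by the leading $K$ left singular vectors of $\hat\Gamma_A$, or by all of them if there are fewer. This subspace depends only on the table. Let $\Pi_A$ be the orthogonal projection onto $O_A^\perp$. Every singular value of $\hat\Gamma_A$ after the $K$-th is at most $N^d\gamma$, so

$$\|\Pi_A\Gamma_A\|\le2N^d\gamma.$$

Apply Lemma 5 with parameter $\xi$ to $\{\Pi_A\phi_A(Q_v):v\in V\}$. Let $\mathcal B_A\subseteq V$ index the selected columns, and call $r(A)=|\mathcal B_A|$ the *private rank* of $A$. By (ii) and (iii), for each $v\in V$ there are coefficients $|c_b|\le1$ with

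$$\operatorname{dist}\Big(\phi_A(Q_v)-\sum_{b\in\mathcal B_A}c_b\phi_A(Q_b),\ O_A\Big)\le N^{d/2}\xi. \tag{4}$$

*Step 2: private ranks share a budget.* We claim that for any pairwise disjoint blocks $A_1,\dots,A_p$,

$$\sum_{k=1}^pr(A_k)\le K. \tag{5}$$

For $b\in\mathcal B_A$, take row $b$ of the matrix $B^{-1}$ from Step 1, extend it by zeros, and apply $\Pi_A$. The resulting vector $f_{A,b}\in O_A^\perp$ satisfies

$$\|f_{A,b}\|\le\sqrt K/\xi,\qquad\langle f_{A,b},\phi_A(Q_{b'})\rangle=\mathbf 1\{b=b'\}\quad(b'\in\mathcal B_A).$$

Define $u_{A,b}\in\mathbb R^K$ by $u_{A,b}(v)=\sqrt{w_v}\,\langle f_{A,b},\phi_A(Q_v)\rangle$ for all $v\in[K]$. Within one block, keeping only the coordinates in $\mathcal B_A$ gives

$$\Big\|\sum_ba_bu_{A,b}\Big\|^2\ge\sum_bw_ba_b^2\ge\frac1N\sum_ba_b^2.$$

If $A'$ is disjoint from $A$, then $\phi_{A'}$ is a subvector of $\phi_{A^c}$. Extending $f_{A',b'}$ by zeros, we obtain

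$$|\langle u_{A,b},u_{A',b'}\rangle|=|f_{A,b}^\top\Pi_A\Gamma_Af_{A',b'}|\le2KN^d\gamma/\xi^2\le2KN^d\xi.$$

If (5) failed, we could choose $K+1$ of these vectors. The block-diagonal part of their Gram matrix has all eigenvalues at least $1/N$. The remaining part has norm at most $2K^2N^d\xi$, which is less than $1/N$ because $\xi\le N^{-10d}$. The $K+1$ vectors would then be linearly independent in $\mathbb R^K$. This proves (5).

*Step 3: partitions at every scale.* For $\ell=0,\dots,d$, we partition $[M]$ into intervals as follows. Starting at the first unused detector, find the shortest interval with private rank greater than $K/s^\ell$. Split it into its last detector and the preceding interval, and continue. When no such interval exists, the remaining detectors form the last part. Discard empty parts, and call the resulting partition $\mathcal P_\ell$.

Every part is a singleton or satisfies $r(A)\le K/s^\ell$. The intervals that were split are disjoint, so by (5) there are at most $\min(K,s^\ell-1)$ of them. Hence

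$$|\mathcal P_\ell|\le\min(3K,\,2s^\ell-1).$$

In particular, $\mathcal P_0=\{[M]\}$. Since $s^d>K$, every non-singleton part of $\mathcal P_d$ has private rank zero. The partitions need not be nested. The advice specifies all partitions and the private ranks of their parts.

*Step 4: decoding from fine to coarse.* For $\ell=d,d-1,\dots,0$ and $A\in\mathcal P_\ell$, the decoder builds a list $\mathcal L_{\ell,A}$ with two properties:

- It contains at most $\Lambda=\rho_d^{-12d^2qs}$ product laws on $A$.
- For every $v\in V$, the restriction of $Q_v$ to $A$ is $\rho_\ell$-close to one of them.

For a singleton, it uses a $\rho_\ell$-net.

Suppose that $A$ is not a singleton and $\ell<d$. For each $b\in\mathcal B_A$ and each $A'\in\mathcal P_{\ell+1}$ that meets $A$, the advice names a member of $\mathcal L_{\ell+1,A'}$ that is $\rho_{\ell+1}$-close to $Q_b$ on $A'$. Restricting these members to $A$ and concatenating them gives a product law $\tilde Q_b$ that is $\rho_{\ell+1}$-close to $Q_b$ on $A$. For $\ell=d$, the set $\mathcal B_A$ is empty and no advice is needed. In both cases the decoder forms

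$$W=O_A+\operatorname{span}\{\phi_A(\tilde Q_b):b\in\mathcal B_A\},\qquad\dim W\le2K<s^d.$$

By (4), every $v\in V$ satisfies

$$\operatorname{dist}(\phi_A(Q_v),W)\le N^{d/2}(\xi+Kd\,\rho_{\ell+1})\le N^{2d}\rho_{\ell+1}\le\rho_\ell^{8d}\le\rho_\ell^{7d+1}.$$

Here we used $\xi\le\rho_{\ell+1}=\rho_\ell^{10d}$ and $1+Kd\le N^d$. Lemma 6 with $i=d$ and $\rho=\rho_\ell$ now supplies $\mathcal L_{\ell,A}$.

*Step 5: the output.* For each $v\in V$, the advice names a member of $\mathcal L_{0,[M]}$ that is $1/N$-close to $Q_v$, and hence within total variation $qM/N$ of it. It also gives every $w_{v,y}$ rounded down to a multiple of $1/N$. Types outside $V$ receive weight zero, and rounding loses total mass at most $2K/N$. After normalization, the output is within total variation $(2K+qM)/N\le\kappa$ of the model.

*Step 6: counting the advice.* The number of intersecting pairs of intervals from $\mathcal P_\ell$ and $\mathcal P_{\ell+1}$ is at most $|\mathcal P_\ell|+|\mathcal P_{\ell+1}|$. Level $\ell<d$ therefore names at most

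$$\frac K{s^\ell}\,(2s^\ell+2s^{\ell+1})\le3Ks$$

list members. Including Step 5, at most $4dKs$ members are named. The partitions, private ranks, and weights have at most $N^{3K(d+1)}(N+1)^{2K}\le N^{10dK}$ possible values. Consequently,

$$\log|\mathcal L|\le10dK\log N+4dKs\log\Lambda=\big(10dK+48d^3(10d)^dqKs^2\big)\log N.$$

Since $s^2\le16K^{2/d}$, this proves (2).

The decoder uses spectral decompositions of size $N^{O(d)}$, linear programs of size $N^{O(s)}$, and enumeration of nets. Its only maximal-volume search is in Step 2 of Lemma 6, over at most $\rho_d^{-O(dqs^2)}$ submatrices. The other applications of Lemma 5 serve only the analysis. Running the decoder on all advice strings gives the stated time. □

*Proof of Corollary 2.* Attach a constant label, take $\kappa$ to be a small multiple of $\varepsilon$, and take $d$ of order $\sqrt{\log K/\log\log K}$. By Hoeffding's inequality, $N^{O(C_d)}$ samples give an $N^{-C_d}$-accurate table with probability at least $0.95$. The members of $\mathcal L$ can be sampled, and their probabilities can be evaluated. For such a list with a $\kappa$-close member, hypothesis selection finds an $O(\kappa)$-close member with probability at least $0.95$, using a number of samples and evaluations polynomial in $|\mathcal L|$ and $1/\kappa$ (Daskalakis & Kamath, 2014). Finally, $C_dK^{2/d}\log K=K^{o(1)}$. □

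### A.3 PROOF OF THEOREM 3

We first recall the calibration step. Ties are broken by independent uniform noise. Let $n_y$ be the number of calibration references of class $y$, and let $\delta_0=1-\sqrt{1-\delta}\ge\delta/2$. The upper threshold is the $k_0$-th smallest score in class $0$, where

$$k_0=\min\{k\le n_0:\mathbb P(\mathrm{Bin}(n_0,1-\alpha_{\rm FP})\ge k)\le\delta_0\},$$

and it is $+\infty$ if no such $k$ exists. The lower threshold is defined symmetrically from class $1$. The rule flags above the upper threshold and accepts below the lower one. If they cross, it uses a single cut between them and never defers.

*Part (a).* Theorem 1(a) of Anonymous (2026) states that this rule meets both tolerances with probability at least $1-\delta$, for any score fitted independently of the calibration sample. The score $\hat\eta$ is of this kind.

*Part (b), Step 1: estimating the joint law.* The table has at most $N^{2d}$ entries. By Hoeffding's inequality and (3), it is $N^{-C_d}$-accurate with probability at least $1-\delta/4$. On this event, $\mathcal L$ has a member within $\kappa$ of $P$.

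Regard the members as laws of $(X,Y)$. The minimum distance estimate minimizes the largest discrepancy from the empirical law over the sets $\{P'>P''\}$ with $P',P''\in\mathcal L$. It satisfies

$$\mathrm{TV}(\hat P,P)\le3\min_{P'\in\mathcal L}\mathrm{TV}(P',P)+2\Delta,$$

where $\Delta$ is the largest deviation of the empirical law from $P$ on these sets (Devroye & Lugosi, 2001, Chapter 6). The list is independent of the labeled sample. Hoeffding's inequality, (2), and (3) therefore give $\Delta\le\kappa/2$ with probability at least $1-\delta/4$. On these events,

$$t:=\mathrm{TV}(\hat P,P)\le4\kappa=\nu\varepsilon/16.$$

*Step 2: from total variation to deferral.* For a function $\psi$ of $X$, write $P(\psi)=\mathbb E_P[\psi]$ and $P(\psi;0)=\mathbb E_P[\psi\,(1-Y)]$. Let $\psi_1(x)$ be the probability, over the tie-breaking noise, that the score of $x$ exceeds the upper threshold. Let $\hat a_{\rm FP}$ be the false-positive rate of this test. Define $\psi_0$ and $\hat a_{\rm FN}$ in the same way from the lower threshold. Let $(\psi_0^\star,\psi_1^\star)$ attain $U^\star$, and put

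$$\lambda=\min\Big\{1,\frac{\hat P(\psi_1;0)}{\pi_0\alpha_{\rm FP}+t}\Big\}.$$

We claim that $\hat P(\psi_1)\ge\lambda\hat P(\psi_1^\star)$. This is clear if $\lambda=0$. Otherwise the threshold value $u$ is below $1$, since a test supported on $\{\hat\eta=1\}$ has $\hat P(\psi_1;0)=0$. Pointwise, $(\psi_1-\lambda\psi_1^\star)(\hat\eta-u)\ge0$. Integrating under $\hat P$ gives

$$(1-u)\,\hat P(\psi_1-\lambda\psi_1^\star)\ge\hat P(\psi_1-\lambda\psi_1^\star;0)\ge0,$$

where the last inequality uses $\hat P(\psi_1^\star;0)\le\pi_0\alpha_{\rm FP}+t$. This proves the claim.

It follows that $P(\psi_1)\ge P(\psi_1^\star)-2t-(1-\lambda)$. Moreover, $\hat P(\psi_1;0)\ge\pi_0\hat a_{\rm FP}-t$, so

$$1-\lambda\le\frac{(\alpha_{\rm FP}-\hat a_{\rm FP})_+}{\alpha_{\rm FP}}+\frac{2t}\nu.$$

The acceptance side is symmetric. Either the thresholds cross and $U(h)=0$, or $U(h)=1-P(\psi_0)-P(\psi_1)$. In both cases,

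$$U(h)\le U^\star+\frac{8t}\nu+\frac{(\alpha_{\rm FP}-\hat a_{\rm FP})_+}{\alpha_{\rm FP}}+\frac{(\alpha_{\rm FN}-\hat a_{\rm FN})_+}{\alpha_{\rm FN}}. \tag{6}$$

*Step 3: the unused error budget.* By Chernoff's bound and (3), both $n_y\ge\pi_yn/5$ with probability at least $1-\delta/4$. Condition on such counts, and let $b=\sqrt{\log(16/\delta)/(2n_0)}$. For large enough $C$, (3) gives $2b+1/n_0\le\alpha_{\rm FP}\varepsilon/4$.

By Hoeffding's inequality, $k_0$ exists and $k_0\le n_0(1-\alpha_{\rm FP}+b)+1$. The empirical distribution function of the tie-broken class-$0$ scores has uniform error at most $b$, except with probability $2e^{-2n_0b^2}=\delta/8$ (Massart, 1990). On that event,

$$\hat a_{\rm FP}\ge1-k_0/n_0-b\ge\alpha_{\rm FP}(1-\varepsilon/4).$$

The same argument applies to $\hat a_{\rm FN}$. The three excess terms in (6) are then at most $\varepsilon/2$, $\varepsilon/4$, and $\varepsilon/4$. The failure probabilities sum to at most $\delta$. □

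### A.4 PROOF OF THEOREM 4

Let $a=\alpha_{\rm FP}+\alpha_{\rm FN}$, $\varepsilon_0=a^2/64$, and $\tau=8\varepsilon/a$. Then $\tau\le a/8\le1/16$. We write detector outputs as $\pm1$, and $c$ denotes a positive constant that depends only on the tolerances.

*Step 1: two families of models.* Let $G=\lfloor K/2\rfloor$. The first $\lceil\log_2G\rceil$ detectors encode a uniform group $g\in[G]$. The next $M'$ detectors output signs $x_1,\dots,x_{M'}$, where $M'\ge M/2$ is odd. Any remaining detectors are constant. Let $R$ be the law of $X$ under which these signs are uniform and independent of $g$.

In both families, $Y$ is uniform and independent of $g$. Write $P_y$ for the law of $X$ given $Y=y$.

- **Family I** has parameters $j_g\in[M']$ for $g\in[G]$. Put $\sigma=x_{j_g}$ and $dP_y/dR=1+(2y-1)\tau\sigma$. This is a $K$-type model with $Z=(g,x_{j_g})$, and the law of $X$ is $R$ for all parameters.
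- **Family II** has parameters $\theta_{g,j}\in\{\pm1\}$. Given $(g,Y)$, the signs are independent with means $(2Y-1)\tau\theta_{g,j}/\sqrt{M'}$. This is a $K$-type model with $Z=(g,Y)$. Put $\sigma=\sum_j\theta_{g,j}x_j/\sqrt{M'}$.

In both families,

$$\frac{dP_y}{dR}=1+(2y-1)\tau\sigma+r_y,\qquad\mathbb E_R[r_y]=\mathbb E_R[r_y\sigma]=0,\qquad\mathbb E_R[r_y^2]\le e^{\tau^2}-1-\tau^2\le\tau^4.$$

For Family II this follows by expanding the product density into orthogonal monomials. Also $\sigma\ne0$, $\mathbb E_R\sigma^2=1$, and $\mathbb E_R\sigma^4\le3$, so Hölder's inequality gives $\mathbb E_R|\sigma|\ge1/\sqrt3$.

*Step 2: a successful rule correlates with $\sigma$.* Let $H=\{\sigma>0\}$ and $\Delta=P_1(H)-P_0(H)$. Then $|\Delta-\tau\mathbb E_R|\sigma||\le\tau^2$, so $\tau/2\le\Delta\le1/2$. Flipping all $M'$ signs exchanges the classes, so $P_0(H)=P_1(H^c)=(1-\Delta)/2$ and $P(H)=1/2$.

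Consider the rule that flags on $H$ with probability $2\alpha_{\rm FP}/(1-\Delta)$ and accepts on $H^c$ with probability $2\alpha_{\rm FN}/(1-\Delta)$. It meets both tolerances, which shows that

$$1-U^\star\ge a/(1-\Delta)\ge a+a\tau/2.$$

For any rule that meets both tolerances, put $f=\psi_1-\psi_0\in[-1,1]$. Then

$$1-U=\mathrm{FPR}+\mathrm{FNR}+\tfrac12\big(\mathbb E_{P_1}f-\mathbb E_{P_0}f\big)\le a+\tau\,\mathbb E_R[f\sigma]+\tau^2.$$

If also $U\le U^\star+\varepsilon$, these two displays give

$$\mathbb E_R[f\sigma]\ge a/2-\varepsilon/\tau-\tau\ge a/4. \tag{7}$$

*Step 3: information.* Draw the parameters uniformly, and let $\mathcal I$ be their mutual information with everything the auditor receives. Suppose that, for every fixed $f$, event (7) has prior probability at most $p$. An $\varepsilon$-optimal auditor achieves (7) with probability at least $1/2$. Fano's inequality, obtained by data processing with the indicator of (7), gives

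$$\mathcal I\ge\tfrac12\log(1/p)-\log2. \tag{8}$$

Mutual information is at most the average Kullback–Leibler divergence from any fixed law, and this divergence is at most the $\chi^2$ divergence. We compare with $R$ and an independent uniform label. By Step 1, each labeled reference contributes at most $2\tau^2$ and each unlabeled reference at most $\tau^4$.

Finally, put $\hat f_g(j)=\mathbb E_R[fx_j\mid g]$. Bessel's inequality gives $\sum_j\hat f_g(j)^2\le1$ for every $g$.

*Part (a).* In Family I, $\mathbb E_R[f\sigma]=G^{-1}\sum_g\hat f_g(j_g)$. Thus (7) requires $\hat f_g(j_g)\ge a/8$ in at least $aG/8$ groups. Each group has at most $64/a^2$ such indices. For large enough $M_0$, we may therefore take

$$p=2^G\Big(\frac{64}{a^2M'}\Big)^{aG/8}\le e^{-cK\log M}.$$

The law of $X$ carries no information in this family, so $\mathcal I\le2n\tau^2$. Inequality (8) proves (a).

*Part (b).* In Family II,

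$$\mathbb E_R[f\sigma]=\frac1{G\sqrt{M'}}\sum_{g,j}\theta_{g,j}\hat f_g(j).$$

The squared coefficients of the independent signs $\theta_{g,j}$ sum to at most $1/(GM')$. Hoeffding's inequality allows $p=\exp(-a^2GM'/32)$. Since $\mathcal I\le2n\tau^2+m\tau^4$, inequality (8) proves (b) for large enough $M_0$.

*Part (c).* Build Family II on only $M_1=\lfloor c_1(K/\log K)^{1/(2d-1)}\rfloor$ detectors, where $c_1\in(0,1)$, and keep the others constant. For large $K$ we have $\max(M_0,3\log_2K)\le M_1\le M$, so (8) gives $\mathcal I\ge cKM_1$.

The exact table is determined by the moments $\mathbb E\prod_{j\in S}X_j$ over sets of at most $2d$ of these detectors. There are at most $(2M_1)^{2d}$ such sets. Each moment is a parameter-independent multiple of a sum of $G$ signs, so it takes at most $G+1\le K$ values. The entropy of the table is therefore at most

$$(2M_1)^{2d}\log K\le4^dc_1^{2d-1}KM_1.$$

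By the chain rule, $\mathcal I\le2n\tau^2+4^dc_1^{2d-1}KM_1$. Choosing $c_1$ small enough gives $2n\tau^2\ge cKM_1/2$, which proves (c). □
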